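# Outliers Cost a Logarithm: Minimax Random Features Beyond the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the least worst-case relative variance of unbiased random features (RFs) for the softmax and Gaussian kernels when queries and keys range over two arbitrary *symmetric sets*, such as $\ell_p$-balls or sets of sparse vectors. The formula holds in every dimension and at every temperature, up to universal constants in the exponent. It charges $\log(1+u^2)$ for a coordinate of size $u$, where Performer features pay $u^2$. The lower bound covers signed and arbitrarily coupled features. The upper bound is attained by positive and bounded features, built from a new variant of the discretely-induced RFs (DIRFs) of [1].

On dual $\ell_p$-balls in $\mathbb R^d$ with logits at most $\beta\in[1,d]$, the optimal exponent has order $\beta(d/\beta)^{(2-p)/(2+p)}$ for $1\le p\le2$. At $p=1$ this replaces the exponent $\beta\sqrt d$ of FAVOR++ and FAVOR# by $\beta^{2/3}d^{1/3}$. There we also find the sharp constant $1.635\ldots$ and show that an ordinary DIRF attains it. Finally, for signed features, bounded logits alone imply the cube-root bound.

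## 1 Introduction & related work

Random features replace a kernel matrix by an unbiased random matrix of low rank [2]. In attention one also wants the features to be positive, which led to the exponential features of Performers [3]. Likhosherstov et al. [1] proposed two further families. The first, *optimal positive RFs* (OPRFs), tunes the exponential features. The second, *discretely-induced RFs* (DIRFs), samples a monomial from the Taylor series of the kernel and is related to earlier Maclaurin and Taylor features [9, 10].

Later work developed the first family, through linear preconditioning [4], importance sampling [5, 6] and coupling [7]. The second received little attention. Indeed, after optimal importance sampling, all representations that use one feature map for both inputs have the same mean variance when queries and keys have the same distribution [5]. On Euclidean balls of radius $R$, Otsuka et al. [8] showed that the minimax absolute variance has order $e^{2R^2}$ and is attained by trigonometric features.

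Yet the variance formulas for DIRFs in [1] have an unusual property. They depend on the coordinatewise products $x_ly_l$, so they detect differences between the shapes of queries and keys that Euclidean norms miss. This suggests a question:

*If queries and keys live in different, non-Euclidean geometries, what is the smallest possible variance? Are discrete features the way to reach it, and can they be positive?*

We answer this for all geometries that treat the coordinates alike. We introduce *compensated DIRFs*, which are positive and pay only logarithmically for large coordinates (Theorem 3.1). They lead to a formula for the minimax variance, in which positivity and boundedness cost at most a universal factor in the exponent (Theorem 3.2).

When the exponent is large compared with the logits, we obtain its leading constant for signed features (Theorem 4.1). For $\ell_1$ against $\ell_\infty$, this identifies an asymptotically optimal sampling distribution for DIRFs, a problem raised in [1, Section 6]. The resulting DIRF is asymptotically optimal among *all* RFs (Theorem 4.2). Exponential features cannot attain our formula, whatever their preconditioner and sampling density (Theorem 4.3). Theorem 4.4 extends the cube-root bound to inputs with no symmetry.

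Our lower bounds start from the nuclear-norm inequality of [8, Lemma 1], used with weights. Andoni, Błasiok and Filtser [11] studied the communication needed to approximate inner products in symmetric normed spaces, and splitting a vector into levels is a standard device for such norms. Chen et al. [12] study the space complexity of attention under bounded similarities. Those two works concern different complexity measures from ours.

## 2 Prerequisites

### 2.1 Random features and their minimax variance

Let $K(x,y)=\exp(x^\top y)$ and $X,Y\subset\mathbb R^d$. A *mechanism of rank $M$* is a random kernel
$$Z(x,y)=\sum_{m=1}^M f^{(1)}_m(\omega,x)f^{(2)}_m(\omega,y)$$
with real features and $\mathbb EZ=K$ on $X\times Y$. The terms may be dependent, so orthogonal and simplex ensembles are included. The real part of a complex feature product has rank two. The rank is one unless stated otherwise, and *positive* means that all features are nonnegative. Put
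$$Q(x,y)=\frac{\mathbb EZ(x,y)^2}{K(x,y)^2}=1+\frac{\operatorname{Var}Z(x,y)}{K(x,y)^2}.$$
Let $V_M$ be the infimum of $\sup_{X\times Y}Q$ over mechanisms of rank $M$, and let $V=V_1$. Let $V^+\ge V$ be the infimum over rank-one mechanisms with positive and bounded features.

We use three elementary rules.

* **Rescaling.** Multiplying $K$ and $Z$ by a positive factor $a(x)b(y)$ leaves $Q$ unchanged. Hence all our results also hold for the Gaussian kernel, and $X$ and $Y$ may be translated separately. We may also replace $(x,y)$ by $(x/\tau,\tau y)$.
* **Products.** If $x^\top y=\sum_i u_i(x)^\top v_i(y)$, we may multiply independent mechanisms for the summands. Their values of $Q$ multiply.
* **Partitions.** Suppose $X$ and $Y$ are split into $N$ and $N'$ cells, with a mechanism for each pair of cells. Choose a pair uniformly, multiply its mechanism by $NN'$, and set the features to zero outside the chosen cells. This is unbiased and multiplies $Q$ by $NN'$.

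Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are universal. We write $B_p$ for the unit $\ell_p$-ball and $\|\cdot\|$ for the Euclidean norm.

### 2.2 Existing exponential and discrete features

Let $\varphi$ be the standard Gaussian density, $q$ any positive density, and $\Psi$ an invertible matrix. *Exponential features* draw $\omega\sim q$ and use
$$Z=\frac{\varphi(\omega)}{q(\omega)}\,e^{\omega^\top\Psi x-\|\Psi x\|^2/2}\,e^{\omega^\top\Psi^{-\top}y-\|\Psi^{-\top}y\|^2/2}.$$
For them,
$$Q=\int\frac{\varphi(\omega-z)^2}{q(\omega)}\,d\omega,\qquad z=\Psi x+\Psi^{-\top}y.\tag{1}$$
The choice $q=\varphi$, $\Psi=I$ gives the PosRFs of [3], with $\log Q=\|x+y\|^2$. OPRFs [1] and the dense-exponential features of FAVOR# [4] have Gaussian $q$.

A *DIRF* draws i.i.d. integers $\omega_1,\dots,\omega_d$ from a distribution $(p_k)_{k\ge0}$ and uses
$$Z=\prod_{l}\frac{(x_ly_l)^{\omega_l}}{\omega_l!\,p_{\omega_l}},\qquad \mathbb EZ^2=\prod_l\sum_{k\ge0}\frac{(x_ly_l)^{2k}}{k!^2\,p_k}.\tag{2}$$
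Poisson and geometric distributions give PoisRFs and GeomRFs. In [1] they are made positive by translating all inputs into the positive orthant.

### 2.3 Symmetric sets

Let $x_1^*\ge\dots\ge x_d^*$ be the sorted absolute values of the coordinates of $x$, with $x_j^*=0$ for $j>d$. A nonempty compact set $X\neq\{0\}$ is *symmetric* if $x\in X$ and $z^*\le x^*$ imply $z\in X$. Convexity is not required. Balls of $\ell_p$, Orlicz and top-$k$ norms are symmetric, as are their subsets of $n$-sparse vectors. Such sets allow the positions of the large coordinates to vary between tokens.

## 3 Compensated features and the minimax variance

Proofs are deferred to the Appendix.

### 3.1 Compensated discretely-induced RFs (CDIRFs)

By (2), a DIRF pays a factor $1/p_0$ even in a coordinate where both inputs vanish. We remove this cost by adding and subtracting the generating function of $(p_k)$, in the manner of a control variate:
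$$e^{\lambda w}=\Big(1-\sum_{k\ge1}p_kw^k\Big)+\sum_{k\ge1}\Big(p_k+\frac{\lambda^k}{k!}\Big)w^k.\tag{3}$$
Every term is still a function of $\lambda$ times a function of $w$.

Fix $0<\varepsilon\le1$, and take $p_k=\varepsilon8^{-k}$ for $k\ge1$ and $p_0=1-\varepsilon/7$. For $\lambda\ge0$, $0\le w\le2$ and $k\geq 1$, define
$$F(0,\lambda)=1,\qquad F(k,\lambda)=1+\frac{\lambda^k}{k!\,p_k},$$
$$G(0,w)=\frac1{p_0}\Big(1-\frac{\varepsilon w}{8-w}\Big),\qquad G(k,w)=w^k.$$
Fix $b>0$, write $x_l^\pm=\max(\pm x_l,0)$, and draw $2d$ i.i.d. integers $\omega_l^\pm$ from $(p_k)$. The CDIRFs are
$$f^{(1)}(\omega,x)=e^{-b\|x\|_1}\prod_lF(\omega_l^+,bx_l^+)\,F(\omega_l^-,bx_l^-),$$
$$f^{(2)}(\omega,y)=\prod_lG(\omega_l^+,1+y_l/b)\,G(\omega_l^-,1-y_l/b).$$

**Theorem 3.1.** *For $x\in\mathbb R^d$ and $\|y\|_\infty\le b$, CDIRFs are positive and unbiased, and*
$$\log Q(x,y)\le\sum_l\log\Big(1+\frac{32b^2x_l^2}{\varepsilon}\Big)+\frac{2\varepsilon\|y\|^2}{b^2}+8b\|x\|_1.\tag{4}$$

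**Note.** Suppose $\|x\|_1\le A$, $\|y\|\le R$ and $\|y\|_\infty\le b$. Take $\varepsilon=\min\{1,b^2(A/R^2)^{2/3}\}$ and use $\log(1+u^2)\le|u|$. This gives the dimension-free bound
$$\log Q\le8(AR)^{2/3}+14Ab.$$
For $L$ tokens, the statistics $A,R,b$ take $O(Ld)$ time to compute. Each feature takes $O(d)$ expected time per token.

### 3.2 The minimax formula

Put $\psi(x)=\sum_l\log(1+x_l^2)$ and $t_j=x_j^*y_j^*$. Define
$$\Lambda(x,y)=\inf_{\tau>0}\big[\psi(x/\tau)+\psi(\tau y)\big],$$
$$\Gamma(x,y)=\sum_{j=1}^d\min\Big\{t_j,\ \log\frac{ed}j\Big\},\qquad \beta(x,y)=\sum_{j=1}^dt_j.$$
Without arguments, $\Lambda$, $\Gamma$ and $\beta$ denote the suprema over $X\times Y$. Thus $\beta$ is the largest logit, and $\Gamma\le\beta$.

**Theorem 3.2 (Minimax variance).** *There are universal constants $c,C>0$ with the following property. For all $d,M\ge1$ and all symmetric $X,Y\subset\mathbb R^d$, with $H=\Lambda+\Gamma$,*
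$$V_M\ge e^{cH}/M\qquad\text{and}\qquad V^+\le e^{CH}.$$
*In particular, $\log V\asymp\log V^+\asymp\Lambda+\Gamma$.*

So relative variance at most one requires $e^{cH}/2$ unbiased features of any kind, and $\lceil e^{CH}\rceil$ independent positive bounded features suffice.

The term $\Lambda$ is the cost of optimally rescaled PosRFs, with each $u^2$ replaced by $\log(1+u^2)$. The term $\Gamma$ accounts for collisions between large coordinates. For each one, we pay the smaller of its contribution to the logit and the cost of guessing its position.

**Corollary 3.3.** *Let $1\le p\le2$, $1/p+1/p'=1$ and $1\le\beta\le d$. For $X=\beta B_p$ and $Y=B_{p'}$,*
$$\log V\asymp\log V^+\asymp\beta\,(d/\beta)^{(2-p)/(2+p)}.$$

Enclosing these sets in Euclidean balls and applying [8] gives the exponent $\beta d^{(2-p)/(2p)}$, which has a larger power of $d$ for every $p<2$. (Absolute and relative second moments differ by a factor of at most $e^{2\beta}$.)

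## 4 Additional theoretical results

When $\Lambda\gg1+\beta$, the quantity $\Lambda$ is the exact first-order exponent.

**Theorem 4.1 (Leading constant).** *For all symmetric $X,Y$,*
$$|\log V-\Lambda|\lesssim1+\beta+\sqrt{(1+\beta)\Lambda}.$$

Let $\kappa=\max_{u>0}u^{-1}\log(1+u^2)=0.8047\ldots$ and $c_*=3(\kappa/2)^{2/3}=1.635\ldots$.

**Theorem 4.2 (An optimal discrete distribution).** *Let $X=\beta B_1$ and $Y=B_\infty$, where $d\to\infty$ and $1\le\beta=o(d)$. Then*
$$\log V=(c_*+o(1))\,\beta^{2/3}d^{1/3}.$$
*This is attained by the DIRF with $p_k=\tau_0^{k+1}$ for $k\ge1$, where $\tau_0=(\kappa\beta/2d)^{1/3}$. The best GeomRF has exponent $(3+o(1))\beta^{2/3}d^{1/3}$, and the best PoisRF has exponent $(2+o(1))\beta\sqrt d$.*

Thus the geometric distribution of [1] already has the right order. A geometric tail with extra mass at zero also has the right constant.

**Theorem 4.3 (Exponential features fall short).**

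*(a) On $\beta B_1\times B_\infty$, exponential features with Gaussian $q$ and any $\Psi$ satisfy $\sup\log Q\ge\frac d2\log(1+2\beta/\sqrt d)$.*

*(b) Let $X$ and $Y$ be the $1$-sparse and $n$-sparse vectors of $B_\infty$, with $d\ge(n+1)e^{\sqrt n}$. Exponential features with any $q$ and any $\Psi$ satisfy $\sup Q\ge\frac12e^{\sqrt n/16}$. CDIRFs achieve $\sup Q\le e^{10}(1+32n)$.*

The table summarizes the case $\beta B_1\times B_\infty$, with $\beta\ge1$ fixed and $d\to\infty$.

| Mechanism | Positive | Worst-case $\log Q$, leading order |
|---|---|---|
| PosRF, OPRF, FAVOR# | yes | at least $\beta\sqrt d$ |
| PoisRF | no | $2\beta\sqrt d$ |
| GeomRF | no | $3\,\beta^{2/3}d^{1/3}$ |
| CDIRF | yes | at most $8\,\beta^{2/3}d^{1/3}$ |
| DIRF of Theorem 4.2 (optimal) | no | $1.635\,\beta^{2/3}d^{1/3}$ |

For signed features, no geometry is harder than this one, up to a constant in the exponent.

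**Theorem 4.4 (Bounded logits).** *Let $X,Y\subset\mathbb R^d$ be any finite sets with $|x^\top y|\le\beta$ on $X\times Y$, where $1\le\beta\le d$. Then $\log V\lesssim\beta^{2/3}d^{1/3}$.*

## 5 Limitations of this work

The constants in Theorem 3.2 are not optimized, and we report no experiments. The separations are asymptotic and need not appear at current head dimensions. The general construction uses the partition rule, so a given feature vanishes on many inputs.

The lower bounds rely on unbiasedness. For fixed $\beta$ and fixed accuracy, a truncated Taylor series needs only polynomially many features in $d$. We do not determine the sharp constant for positive features, or whether Theorem 4.4 holds for them.

## 6 Conclusion

On symmetric sets, the best achievable variance is determined by the sorted coordinates of queries and keys through $\Lambda+\Gamma$. Positive and bounded features attain it up to a constant in the exponent. The construction uses discrete features for the large coordinates and exponential features for the small ones, and exponential features alone do not suffice.

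## Appendix

We repeatedly use, for $u\ge0$ and $s\ge1$,
$$\sum_{k\ge1}\frac{u^{2k}}{k!^2}\le u^2e^{2u},\tag{5}$$
$$\log(1+su)\le\min\{\log s+\log(1+u),\ s\log(1+u)\}.\tag{6}$$
We write $e_m(x^2)$ for the $m$-th elementary symmetric polynomial in $x_1^2,\dots,x_d^2$.

### A.1 Proof of Theorem 3.1

For $0\le w\le2$ we have $\sum_{k\ge1}p_kw^k=\varepsilon w/(8-w)\le1/3$. Hence $F,G\ge0$, and (3) gives $\mathbb E[FG]=e^{\lambda w}$. Unbiasedness follows from
$$x_ly_l=x_l^+(b+y_l)+x_l^-(b-y_l)-b|x_l|.$$

We have $\mathbb EG=1$ and $|w^k-1|\le(2^k-1)|w-1|$. By Cauchy–Schwarz,
$$\operatorname{Var}G=\sum_{k\ge1}p_k(w^k-1)^2+\frac1{p_0}\Big(\sum_{k\ge1}p_k(w^k-1)\Big)^2\le\frac1{p_0}\sum_{k\ge1}p_k(w^k-1)^2.$$
Since $\sum_{k\ge1}8^{-k}(2^k-1)^2=10/21$ and $p_0\ge6/7$, this is at most $\varepsilon(w-1)^2$.

Expanding $F^2$ gives
$$\mathbb E[F^2G^2]=\operatorname{Var}G+\big(2e^{\lambda w^2}-1\big)+\frac1\varepsilon\sum_{k\ge1}\frac{(\sqrt8\lambda w)^{2k}}{k!^2}.$$
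The middle term is at most $e^{2\lambda w^2}\le e^{4\lambda w}$. By (5), the last is at most $32\lambda^2e^{6\lambda w}/\varepsilon$. Therefore
$$e^{-2\lambda w}\,\mathbb E[F^2G^2]\le e^{8\lambda}\big(1+\varepsilon(w-1)^2\big)\big(1+32\lambda^2/\varepsilon\big).$$
Multiply over the $2d$ independent factors. At most one of $x_l^\pm$ is nonzero, so (4) follows. ∎

### A.2 Proof of Theorem 3.2: lower bound

A *test matrix* $T$ is a finite submatrix of $K$ on $X\times Y$ whose rows and columns are multiplied by positive weights. Put $\rho(T)=\|T\|_*^2/\|T\|_F^2$, using the nuclear and Frobenius norms, and let $P=\sup_T\log\rho(T)$.

A mechanism of rank $M$ gives a random matrix $\widehat T$ of rank at most $M$ with mean $T$. As in [8],
$$\|T\|_*^2\le\mathbb E\|\widehat T\|_*^2\le M\,\mathbb E\|\widehat T\|_F^2\le M\,\|T\|_F^2\,\sup Q.$$
Thus $V_M\ge e^P/M$, and it suffices to show $\Lambda(x,y)+\Gamma(x,y)\lesssim P$ for fixed nonzero $x\in X$, $y\in Y$.

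Configurations on disjoint blocks of coordinates combine by Kronecker product, under which $\rho$ is multiplicative.

**Step 1: $\sum_j\log(1+t_j)\lesssim P$.** The boxes $\prod_j[-x_j^*,x_j^*]$ and $\prod_j[-y_j^*,y_j^*]$ lie in $X$ and $Y$. In a coordinate with $t=t_j>0$, rescale both intervals to $[-\sqrt t,\sqrt t]$. Take $n=\max(2,\lceil\sqrt t\rceil)$ equally spaced points, including the endpoints. Choose the weights that turn $K$ into the Gaussian kernel. The resulting matrix is positive semidefinite with trace $n$.

If $t\le4$, then $\rho=2/(1+e^{-4t})$. If $t>4$, the spacing is at least $2$, so
$$\rho\ge n\Big/\sum_{k\in\mathbb Z}e^{-4k^2}\ge n/1.04.$$
In both cases $\log\rho\gtrsim\log(1+t)$. Take the product over coordinates.

**Step 2: $\Gamma(x,y)\lesssim P$.** For $j\le d/16$, let $n_j=\lfloor\frac12\sqrt{d/j}\rfloor\ge2$. Since $\sum_jn_j\le d$, we can choose disjoint coordinate blocks of these sizes. In block $j$, let the query have a single entry $x_j^*$ and the key a single entry $y_j^*$, each in any position.

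With $n=n_j$ and $t=t_j$, the block matrix is $\mathbf 1\mathbf 1^\top+(e^t-1)I$, and
$$\rho=\frac n{1+(n-1)e^{-2t}}.$$
As a function of $t$, $\log\rho$ is increasing and concave, and it vanishes at zero. At $2t=\log n$ it equals $\log\frac{n^2}{2n-1}\ge\frac25\log n$. Hence
$$\log\rho\ge\tfrac25\min(2t_j,\log n_j)\gtrsim\min\{t_j,\log(ed/j)\}.$$
Taking the product bounds the terms of $\Gamma(x,y)$ with $j\le d/16$. Each other term is at most $\min\{t_j,\log16e\}\lesssim\log(1+t_j)$, so Step 1 applies.

**Step 3: random signed permutations.** Put $N=\sum_m\sqrt{e_m(x^2)e_m(y^2)}$. We claim that
$$P\ge2\log N-2\min\Big\{\sum_jt_j^2,\ \sum_jt_j\Big\}.\tag{7}$$

Let $\xi,\eta$ be independent uniform signed permutations of $x,y$. Weight rows and columns by the square roots of their probabilities. Using $\log\cosh u\le\min(u^2/2,|u|)$ and the rearrangement inequality,
$$\|T\|_F^2=\mathbb E\prod_l\cosh(2\xi_l\eta_l)\le\exp\Big(2\min\Big\{\sum_j t_j^2,\sum_j t_j\Big\}\Big).$$

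The monomials $\xi^S=\prod_{l\in S}\xi_l$ are orthogonal, and $\mathbb E(\xi^S)^2=e_m(x^2)/\binom dm$ for $|S|=m$. The same holds for $\eta$. Averaging over signs gives
$$\mathbb E\big[K(\xi,\eta)\xi^S\eta^S\big]=\mathbb E\prod_{l\in S}|\xi_l\eta_l|\sinh|\xi_l\eta_l|\prod_{l\notin S}\cosh(\xi_l\eta_l)\ \ge\ \mathbb E(\xi^S)^2\,\mathbb E(\eta^S)^2.$$
For orthonormal systems $(u_S)$ and $(v_S)$ we have $\|T\|_*\ge\sum_S\langle u_S,Tv_S\rangle$. Normalizing the nonzero monomials gives $\|T\|_*\ge N$, which proves (7).

**Step 4: bounding $N$.** With $\ell=\Lambda(x,y)$, we claim that
$$N^2\ge\max\Big\{\frac{e^\ell}{\sqrt{1+12\ell}},\ (1+\ell/2)^2\Big\}\ge e^{\ell/2}.\tag{8}$$

The infimum defining $\ell$ is attained. Rescale so that it is attained at $\tau=1$, which does not change $N$. Stationarity gives
$$\sum_l\frac{x_l^2}{1+x_l^2}=\sum_l\frac{y_l^2}{1+y_l^2}.$$
Let $B$ and $B'$ be independent sums of independent Bernoulli variables, whose means are the summands on the left and right. Then $\mathbb P(B=m)=e_m(x^2)e^{-\psi(x)}$, and similarly for $B'$. Hence
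$$N^2\ge\sum_me_m(x^2)e_m(y^2)=e^\ell\,\pi_0,\qquad\pi_0=\mathbb P(B=B').$$

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [13]. Applied to $B+d-B'$, this shows that $\pi_0$ is the largest atom of $B-B'$. Also $\operatorname{Var}(B-B')\le\ell$, because $u/(1+u)\le\log(1+u)$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ produces a density bounded by $\pi_0$. Any such density has variance at least $1/(12\pi_0^2)$. Thus $\pi_0\ge(1+12\ell)^{-1/2}$.

Next, $N\ge1+\|x\|\|y\|\ge1+\ell/2$, since $\psi(z)\le\|z\|^2$. For the last inequality in (8), use the first entry of the maximum when $\ell\ge4$ and the second when $\ell\le4$.

**Step 5: $\Lambda(x,y)\lesssim P$.** Suppose first that $t_1\le1/8$. Since $(1+u^2)(1+v^2)\ge(1+uv)^2$,
$$\ell\ge2\sum_j\log(1+t_j)\ge\sum_jt_j\ge8\sum_jt_j^2.$$
So (7) and (8) give $P\ge\ell/4$.

Otherwise let $k$ be the number of $j$ with $t_j>1/8$. By continuity there are $a\in[x_{k+1}^*,x_k^*]$ and $b\in[y_{k+1}^*,y_k^*]$ with $ab=1/8$. The clipped vectors $x'=\min(x^*,a)\in X$ and $y'=\min(y^*,b)\in Y$ fall under the first case. By (6),
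$$\Lambda(x,y)\le\Lambda(x',y')+2\sum_{j\le k}\log(8t_j)\le4P+16\sum_j\log(1+t_j).$$
Step 1 completes the proof. ∎

### A.3 Proof of Theorem 3.2: upper bound

**Step 1: balancing.** The function $\sup_X\psi(x/\tau)$ decreases continuously from $\infty$ to $0$, while $\sup_Y\psi(\tau y)$ increases continuously from $0$ to $\infty$. Rescale so that they agree at $\tau=1$.

For maximizers $x,y$ at $\tau=1$, and for every $\tau>0$, one of $\psi(x/\tau)$ and $\psi(\tau y)$ is at least the common value. That value is therefore at most $\Lambda$, and
$$\psi\le H\quad\text{on }X\cup Y.$$
If $H\le1$, then $\|x\|^2,\|y\|^2\le e^H-1\le2H$, and PosRFs give $\log Q\le8H$. In Steps 2 and 3 we assume $H>1$. Ties between coordinates are broken by index.

**Step 2: guessing the largest coordinates.** Let $k\in\{0,\dots,d\}$ be maximal with $k\log(ed/k)\le H$, where the expression is $0$ at $k=0$. Then $k\le H$. For $j>k$ and any $(x,y)\in X\times Y$, monotonicity of the terms of $\Gamma$ gives
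$$j\min\{t_j,\log(ed/j)\}\le H<j\log(ed/j).$$
So this minimum equals $t_j$, and $\sum_{j>k}t_j\le H$.

Put $h=e^{-H/(k+1)}$. Since $\psi\le H$, we have $x_{k+1}^*,y_{k+1}^*\le1/h$. Form $x^\circ$ by rounding the $k$ largest coordinates of $x$ toward zero to multiples of $h$ and setting the others to zero. Form $y^\circ$ likewise. Because $\psi(x^\circ)\le H$, the number of possible $x^\circ$ is at most
$$e^H\sum_{x^\circ}e^{-\psi(x^\circ)}\le e^H\binom dk\Big(\sum_{n\in\mathbb Z}\frac1{1+h^2n^2}\Big)^k\le e^{2H}(5/h)^k\le e^{5H}.$$

Partition $X$ and $Y$ according to $x^\circ$ and $y^\circ$, and translate each cell. At a cost of $10H$ in $\log Q$, it remains to treat the residuals $x-x^\circ$ and $y-y^\circ$.

A residual consists of the coordinates of rank greater than $k$, plus a $k$-sparse vector with entries at most $h$ in absolute value. The function $\beta(\cdot,\cdot)$ is a maximum of inner products over signed permutations, so it is subadditive in each argument. Hence
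$$\beta(x-x^\circ,y-y^\circ)\le H+2k+kh^2\le4H.$$
Renaming the residuals, we may assume that every pair satisfies
$$\psi(x)\le H,\qquad\psi(y)\le H,\qquad\sum_jt_j\le4H.\tag{9}$$

**Step 3: dyadic blocks.** Choose an integer $I$ with $2H\le2^I<4H$. For $0\le i<I$, let $x^{(i)}$ keep the coordinates of $x$ whose ranks lie in $[2^i,2^{i+1})$. Let $x^{(I)}$ keep the remaining ones, and put $x^{(\ge i)}=\sum_{j\ge i}x^{(j)}$. With the same notation for $y$,
$$x^\top y=\sum_{i<I}\big\langle x^{(i)},y^{(\ge i)}\big\rangle+\sum_{i<I}\big\langle x^{(\ge i+1)},y^{(i)}\big\rangle+\big\langle x^{(I)},y^{(I)}\big\rangle.\tag{10}$$

Let $b_i$ be the least integer power of two that is at least $\max(y_{2^i}^*,e^{-H})$. Define $a_i$ from $x$ in the same way. All coordinates are at most $e^{H/2}$ in absolute value, so each $a_i$ and $b_i$ has at most $5H$ possible values. Partitioning according to $(a_i)_{i<I}$ and $(b_i)_{i<I}$ costs $2I\log(5H)=O(H)$. We may therefore regard these numbers as fixed, and apply the product rule to (10).

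For $\langle x^{(i)},y^{(\ge i)}\rangle$, use CDIRFs with $b=b_i$ and $\varepsilon=2^{i-I}\min(1,b_i^2)$. The three terms of (4) are bounded as follows.

* The vector $x^{(i)}$ has at most $2^i$ nonzero entries, and $\max(1,b_i^2)\le4(1+(y_{2^i}^*)^2)$. By (6), the first term is at most
$$\psi(x^{(i)})+2^i\log\big(128\cdot2^{I-i}\big)+2^i\log\big(1+(y_{2^i}^*)^2\big).$$
* The entries of $y^{(\ge i)}$ are at most $b_i$ in absolute value, and $\min(u,1)\le2\log(1+u)$. So the second term is at most
$$2\cdot2^{i-I}\sum_l\min(y_l^2,1)\le4\cdot2^{i-I}H.$$
* The third term is at most
$$16\cdot2^ix_{2^i}^*\big(y_{2^i}^*+e^{-H}\big)\le16\cdot2^i(t_{2^i}+1).$$

Every nonnegative nonincreasing sequence satisfies $\sum_i2^iu_{2^i}\le2\sum_ju_j$. Also $\sum_{i<I}2^i(I-i)\le2^{I+1}$. By (9), the three bounds therefore sum over $i$ to $O(H)$.

The second sum in (10) is treated in the same way, with the roles of $x$ and $y$ exchanged and $a_i$ in place of $b_i$.

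Finally, $2^I\log(1+(x_{2^I}^*)^2)\le H$ forces $x_{2^I}^*\le1$. Hence $\|x^{(I)}\|^2\le2H$, and likewise for $y$. PosRFs handle the last term of (10) at cost $8H$. Altogether $\log Q=O(H)$, and all features are positive.

**Step 4: boundedness.** Our mechanism is a finite mixture of finite products of independent PosRFs and CDIRFs on bounded inputs. For bounded $\lambda$ the function $F$ is bounded, and $G(k,w)\le2^{k+1}$ is integrable. So there are strictly positive envelopes $U(\omega)\ge f^{(1)}(\omega,\cdot)$ and $U'(\omega)\ge f^{(2)}(\omega,\cdot)$ with $\mathbb E[UU']<\infty$.

As in defensive importance sampling [14], resample $\omega$ with relative density
$$r=e^{-H}+(1-e^{-H})\frac{UU'}{\mathbb E[UU']}.$$
The features $f^{(1)}/U$ and $f^{(2)}U/r$ are positive, bounded and unbiased. Since $r\ge e^{-H}$, this increases $\log Q$ by at most $H$. ∎

### A.4 Proof of Corollary 3.3

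Let $s=\beta(d/\beta)^{(2-p)/(2+p)}$. Then $\beta\le s\le d$ and $\beta^2s^{-2/p}d^{2/p-1}=s$.

We have $\log(1+u^2)\le\min(|u|,u^2)\le|u|^p$, and $\|y\|^2\le d^{2/p-1}$ on $B_{p'}$. Taking $\tau=\beta s^{-1/p}$ gives $\Lambda\le2s$. Also $\Gamma\le\beta\le s$.

Conversely, let $x$ have $n=\lceil s\rceil$ nonzero entries, all equal to $a=\beta n^{-1/p}$. Let all entries of $y$ equal $d^{-1/p'}$. For $\tau\le a$ we have $\psi(x/\tau)\ge s\log2$. For $\tau\ge a$ we have $\psi(\tau y)\ge d\log(1+s/4d)\ge s/8$. Thus $H\asymp s$. ∎

### A.5 Proof of Theorem 4.1

Equations (7) and (8) give $\log V\ge\Lambda-\frac12\log(1+12\Lambda)-2\beta$, which suffices for the lower bound.

For the upper bound, let $\gamma_2(A)$ be the infimum of $\sup_x\|u(x)\|\sup_y\|v(y)\|$ over factorizations $A(x,y)=\langle u(x),v(y)\rangle$ in $\ell_2$. Direct sums show that $\gamma_2$ is countably subadditive. Given a factorization of $K$, project $u(x)$ and $v(y)$ on one standard Gaussian sequence. The product is unbiased, with second moment at most $3\|u(x)\|^2\|v(y)\|^2$. Therefore
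$$V\le3e^{2\beta}\gamma_2(K)^2.\tag{11}$$

Group the monomials of $K=\sum_kx^ky^k/k!$ by their sorted nonzero exponents $\lambda_1\ge\dots\ge\lambda_m\ge1$. Call the resulting kernel $K_\lambda$, and let $n_\lambda$ be the number of distinct orderings of $\lambda$. By rearrangement,
$$\sum_{k\text{ of shape }\lambda}x^{2k}\le n_\lambda\,e_m(x^2)\prod_{j\le m}(x_j^*)^{2(\lambda_j-1)}.$$
Put $n=\sum_j(\lambda_j-1)$ and $W_m=\sup_{X\times Y}\sqrt{e_m(x^2)e_m(y^2)}$. The multinomial theorem gives $\prod_jt_j^{\lambda_j-1}/\lambda_j!\le\beta^n/n!$. Hence
$$\gamma_2(K_\lambda)\le n_\lambda W_m\,\beta^n/n!.$$

Fix $0<\eta\le1$ and put $r=1-e^{-\eta}\ge\eta/2$. For given $m$ and $n$, the sum of the $n_\lambda$ is the coefficient of $z^n$ in $(1-z)^{-m}$. It is therefore at most $r^{-n}e^{\eta m}$. Also, by (6), for every $\tau>0$,
$$e^{4\eta m}e_m(x^2)e_m(y^2)\le e^{\psi(e^\eta x/\tau)+\psi(e^\eta\tau y)}\le\exp\big(e^{2\eta}[\psi(x/\tau)+\psi(\tau y)]\big).$$
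So $W_m\le\exp(-2\eta m+e^{2\eta}\Lambda/2)$. Summing over $n$ and $m$ gives
$$\gamma_2(K)\le\frac2\eta\exp\Big(\frac{e^{2\eta}\Lambda}2+\frac{2\beta}\eta\Big).$$
By (11), $\log V\le\Lambda+O(\eta\Lambda+(1+\beta)/\eta)$. Take $\eta=\min\{1,\sqrt{(1+\beta)/\Lambda}\}$. ∎

### A.6 Proof of Theorem 4.2

Put $s=\beta^{2/3}d^{1/3}$. Then $1+\beta=o(s)$ and $\tau_0\to0$. Moreover, $\kappa\beta/\tau_0=2d\tau_0^2$ and $3d\tau_0^2=c_*s$. Throughout, $|\log Q-\log\mathbb EZ^2|\le2\beta$.

**Upper bound.** Let $z=|x_ly_l|$. By (5), the $l$-th factor of $\mathbb EZ^2$ in (2) is at most
$$p_0^{-1}\big(1+z^2/\tau_0^2\big)e^{2z/\sqrt{\tau_0}},\qquad p_0=1-\frac{\tau_0^2}{1-\tau_0}.$$
Use $\log(1+u^2)\le\kappa u$ and $\sum_l|x_ly_l|\le\beta$. This gives
$$\log Q\le(1+o(1))d\tau_0^2+\frac{\kappa\beta}{\tau_0}+\frac{2\beta}{\sqrt{\tau_0}}+2\beta=(c_*+o(1))s.$$

**Lower bound.** Let $u_0$ attain $\kappa$, so that $\kappa=2u_0/(1+u_0^2)$. Let $x$ have $n=\lceil\beta/(u_0\tau_0)\rceil=o(d)$ nonzero entries, all equal to $\beta/n$, and let $y=\mathbf 1$. For fixed $v>0$,
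$$\frac{\tau_0}\beta\Big[\psi\Big(\frac x{\tau_0v}\Big)+\psi(\tau_0vy)\Big]\longrightarrow g(v)=\frac{\log(1+u_0^2/v^2)}{u_0}+\frac{\kappa v^2}2.$$
These functions are convex in $\log v$, and $g$ tends to infinity at both ends. Their minima therefore converge to $\min g$. Since $g'(1)=0$, this minimum is $3\kappa/2$. Thus $\Lambda\ge(c_*-o(1))s$, and Theorem 4.1 applies.

**GeomRFs.** For $p_k=(1-r)r^k$, equation (2) becomes
$$\mathbb EZ^2=(1-r)^{-d}\prod_lI_0\big(2|x_ly_l|/\sqrt r\big),$$
where $I_0$ is the modified Bessel function [1, Theorem 3.5]. Since $I_0(u)\le e^u$, the choice $r=s/d$ gives exponent at most $(3+o(1))s$.

Conversely, take $x=(\beta,0,\dots,0)$ and $y=\mathbf 1$. If $r\ge4s/d$, the first factor alone contributes $4s$. Otherwise $2\beta/\sqrt r\ge s\to\infty$. Since $\log I_0(u)\sim u$, the exponent is then at least $dr+(2-o(1))\beta/\sqrt r\ge(3-o(1))s$.

**PoisRFs.** With Poisson parameter $\mu$, equation (2) gives $\sup\log\mathbb EZ^2=\mu d+\beta^2/\mu$. Its minimum is $2\beta\sqrt d$. ∎

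### A.7 Proof of Theorem 4.3

**(a)** By (1) and Jensen's inequality, $\log Q\ge\mathrm{KL}(\mathcal N(z,I)\,\|\,q)$. Let $x$ be $\beta$ times a uniform signed basis vector, and let $y$ be an independent uniform sign vector. Then
$$\operatorname{Cov}z=\frac{\beta^2}d\Psi\Psi^\top+(\Psi\Psi^\top)^{-1}\succeq\frac{2\beta}{\sqrt d}I.$$
Among Gaussian $q$, the average divergence is minimized by matching the mean and covariance of the mixture. Its minimum is $\frac12\log\det(I+\operatorname{Cov}z)$, which proves the claim.

**(b)** The CDIRF bound is (4) with $b=1$ and $\varepsilon=1/n$.

Suppose that exponential features have $v=\sup Q$ with $2v<e^{\sqrt n/16}$. For $z$ as in (1), put $L_z=\varphi(\cdot-z)/q$. Then $\mathbb E_qL_z=1$ and $\mathbb E_qL_z^2\le v$, so Hölder's inequality gives $\mathbb E_q\sqrt{L_z}\ge v^{-1/2}$. For any i.i.d. $z,z'$ of this form,
$$\mathbb Ee^{-\|z-z'\|^2/8}=\mathbb E_q\big(\mathbb E_z\sqrt{L_z}\big)^2\ge1/v.$$
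Consequently, with $R^2=8\log(2v)$,
$$\mathbb P(\|z-z'\|\le R)\ge1/(2v).\tag{12}$$

First apply (12) to $z=\Psi\mathbf e_l$, where $\mathbf e_l$ is a uniform basis vector. Since $d/(2v)\ge n+1$, there are an index $l_0$ and a set $J$ of $n$ other indices such that $u_l=\Psi(\mathbf e_l-\mathbf e_{l_0})$ has norm at most $R$ for all $l\in J$.

Next apply (12) to $z=\Psi^{-\top}y$, where $y$ is a uniform sign vector supported on $J$. We obtain a family $\mathcal F\subset\{\pm1\}^J$ of density greater than $e^{-n/8}$ whose image lies in a ball of radius $R$.

Hoeffding's inequality gives $\sum_{i<n/4}\binom ni\le2^ne^{-n/8}$. By the Sauer–Shelah lemma [15], $\mathcal F$ therefore realizes all sign patterns on some $J'\subset J$ with $|J'|\ge n/4$.

By averaging, there are signs $\sigma_l$ with $\|\sum_{l\in J'}\sigma_lu_l\|\le R\sqrt{|J'|}$. Choose $y,y'\in\mathcal F$ equal to $\sigma$ and $-\sigma$ on $J'$. Since $u_l^\top\Psi^{-\top}y=y_l$,
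$$2|J'|=\Big(\sum_{l\in J'}\sigma_lu_l\Big)^{\!\top}\Psi^{-\top}(y-y')\le2R^2\sqrt{|J'|}.$$
Thus $8\log(2v)\ge\sqrt n/2$, a contradiction. ∎

### A.8 Proof of Theorem 4.4

Every real matrix satisfies $\gamma_2(A)\le\sqrt{\operatorname{rank}A}\,\max|A_{ij}|$, a consequence of John's theorem [16]. The matrix $((x^\top y)^m)_{x,y}$ has entries at most $\beta^m$ in absolute value. For every $0<r<1$, its rank is at most
$$\binom{d+m-1}m\le r^{-m}(1-r)^{-d}.$$
Summing the exponential series gives $\gamma_2(K)\le(1-r)^{-d/2}e^{\beta/\sqrt r}$. Take $r=\frac12(\beta/d)^{2/3}$ and apply (11), whose proof used only $|x^\top y|\le\beta$. ∎
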